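# Covariance Controls the Classical Cost of Matching Bandwidth-Tuned Quantum Models on Subgaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum kernel on many qubits can be made to generalize by multiplying the $n$ features by a small bandwidth $c$ before they are encoded. Numerical studies suggest that this also removes any quantum advantage. We study encoding Hamiltonians that are linear in the features, and data that are subgaussian relative to their covariance. We show that the room for advantage is governed by one number $m$, the value of a semidefinite program in the bandwidth and the covariance. A single classical learner, which knows the covariance but not the circuit, matches every quantum model with constantly many encoding layers and a polynomially bounded observable in time $\exp(O((m+1)\log^2 n))$. For such learners the exponent is optimal up to logarithmic factors on some distribution with any given covariance. On every distribution in the class it is optimal up to a further cube root. Among all rotations of the data, principal component analysis minimizes $m$, and at the customary bandwidth $c=n^{-1/2}$ it limits the advantage to quasi-polynomial. Without that step, stationary Gaussian data with a power-law spectrum admit a quantum kernel at the same bandwidth that generalizes and has a stretched-exponential advantage, if discrete logarithms require stretched-exponential circuits.

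## 1 Introduction

Quantum kernel methods embed classical inputs into quantum states and pass the overlaps of those states to a classical optimizer (Havlíček et al., 2019). They can outperform all efficient classical learners on a problem built from the discrete logarithm (Liu et al., 2021). For many natural embeddings, however, the kernel spectrum flattens as qubits are added, and learning takes exponentially many samples (Huang et al., 2021; Kübler et al., 2021).

Shaydulin and Wild (2022) observed that rescaling the data by a bandwidth $c$ repairs this. Canatar et al. (2023) explained the repair through the spectrum of a solvable product kernel, and found that it requires $c=n^{-\alpha}$ with $\alpha\ge 1/2$. They left open whether a quantum advantage remains at such bandwidths. Later experiments found tuned quantum kernels to be close to classical ones (Slattery et al., 2023; Flórez-Ablan et al., 2025), and a recent review raises the concern that this holds in general (Tanner et al., 2026). Rigorous approximation results are available for independent features at $c\sim n^{-1/2}$ and for arbitrary bounded features at $c\sim n^{-1}$ (Lerch et al., 2024). Correlated data lie between these cases.

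In this work, we treat every covariance. We define a *readable dimension* $m$, which estimates how many bits a circuit can extract from a data point through weak encoding gates. We then prove two complementary results for subgaussian data and encodings that are linear in the features. First, with constantly many encoding layers and polynomially bounded observables, all quantum models lie close to one classical feature space of dimension $\exp(O((m+1)\log^2 n))$, whatever gates separate the layers. Second, two layers can reproduce an arbitrary quantum kernel on many bits of the data. Up to logarithmic factors, the number of bits is $m$ for some distribution with the given covariance, and at least $m^{1/3}$ for each one.

These results identify when generalization and advantage can coexist. In principal coordinates, a bandwidth of order $n^{-1/2}$ gives $m=O(1)$. For stationary Gaussian data whose covariance eigenvalues decay as $i^{-\gamma}$, the readable dimension is a power of $n$ throughout the window
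$$\tfrac12\le\alpha<\min\left\{1,\tfrac{1+\gamma}{2}\right\}.$$
In that window we construct generalizing kernels whose targets are classically hard under a discrete-logarithm assumption. The targets are cryptographic, so we do not claim an advantage on a practical task.

## 2 Background

Throughout, $n\ge2$, and $C$ denotes a large absolute constant that may change from line to line.

**Data.** Examples $(x,y)\in\mathbb R^n\times[-1,1]$ are independent and identically distributed. The error of a predictor is $E_g(f)=\mathbb E(f(x)-y)^2$. For a positive definite matrix $\Sigma$, we call $x$ *$\Sigma$-subgaussian* if
$$\mathbb E\,e^{u\cdot x}\le e^{u^\top\Sigma u/2}\qquad\text{for all }u\in\mathbb R^n .$$
Such an $x$ is centered and has covariance at most $\Sigma$. It is *subgaussian relative to its covariance* if $\Sigma$ can be taken to be a constant multiple of the covariance. The features may be dependent and discrete. Gaussian distributions and the uniform distribution on $[-\pi,\pi]^n$ are examples.

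**Quantum models with bandwidth.** An *encoding layer* is a unitary
$$\exp\Big(-iH_0-ic\sum_{j=1}^n x_jH_j\Big),\qquad \|H_j\|\le1\ \ (1\le j\le n). \tag{1}$$
The Hermitian operators need not be local or commute, and they may change from layer to layer. A feature map $\rho(x)$ is prepared by $L$ layers interleaved with arbitrary channels that do not depend on $x$. There is no limit on the number of qubits or gates. We write $\mathcal Q(c,L,R)$ for the set of all functions $\operatorname{Tr}(O\rho(x))$ obtained in this way with $\|O\|\le R$. To simplify logarithms, we assume $c^2L^2\operatorname{Tr}\Sigma\le n^2$.

**Learning with quantum kernels.** The kernel is $k(x,x')=\operatorname{Tr}(\rho(x)\rho(x'))$. Kernel ridge regression (KRR) with $P$ examples and ridge $\lambda$ returns a function of Hilbert norm at most $\sqrt{P/\lambda}$. Its output therefore lies in $\mathcal Q(c,L,\sqrt{P/\lambda})$, even if the circuit was itself trained.

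The solvable model of Canatar et al. (2023) is the single layer $\bigotimes_j R_x(cx_j)$, where $R_x(\theta)=e^{i\theta X/2}$. We call this an *$R_x$ layer* and its kernel the *product kernel*. The largest eigenvalue of a kernel's integral operator lies between the purity $\mathbb E\,k(x,x')$ and its square root (Kübler et al., 2021). Canatar et al. choose $c$ to keep the purity constant.

## 3 Motivating example: the same data in two bases

### 3.1 Correlated features can be read at small bandwidth

Let $x$ consist of $\sqrt n$ blocks, where block $i$ repeats a random sign $b_i$ exactly $\sqrt n$ times. Take $c=\frac\pi2n^{-1/2}$. Each rotation is tiny, and the product kernel has constant purity.

Now apply all the rotations of block $i$ to the same qubit. The angles add to $b_i\pi/2$, and the two possible states are orthogonal. One layer thus reads $\sqrt n$ bits. The circuit can run any quantum algorithm on them and erase them with a second layer.

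### 3.2 Principal components cannot

Principal component analysis (PCA) replaces block $i$ by the single feature $n^{1/4}b_i$. Distances between data points are unchanged. The squared rotation angles still sum to $\pi^2/4$, so the purity criterion selects the same bandwidth. But there are no longer any angles that add coherently. Theorem 1 below shows that every model with constantly many layers and a polynomially bounded observable is now matched classically in time $n^{O(\log n)}$.

The spectrum of the covariance therefore does not determine the power of a bandwidth-tuned model. Its position relative to the encoded coordinates matters as well.

## 4 Effect of covariance on quantum advantage

### 4.1 The readable dimension

We define
$$m(\Sigma,c)=\max\big\{\operatorname{Tr}(M\Sigma):\ 0\preceq M\preceq\Sigma^{-1},\ \ M_{jj}\le c^2\text{ for all }j\big\}. \tag{2}$$
One can think of $M$ as the sensitivity of the encoded state to the data. The diagonal constraint is the bandwidth. The constraint $M\preceq\Sigma^{-1}$ prevents any direction from being counted more than once. We call $\Sigma$ *stationary* if it is invariant under a transitive group of permutations of the features, such as the translations of a periodic image.

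**Proposition 1.** *Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be the eigenvalues of $\Sigma$. Then*
$$\sum_i\min\{1,c^2\sigma_i^2\}\ \le\ m(\Sigma,c)\ \le\ \max\Big\{\sum_it_i:\ 0\le t_i\le1,\ \sum_i\frac{t_i}{\sigma_i^2}\le nc^2\Big\}. \tag{3}$$
*The left bound is attained if $\Sigma$ is diagonal, and the right bound if $\Sigma$ is stationary. Moreover, $m(\Sigma,ac)\le a^2m(\Sigma,c)$ for $a\ge1$.*

The proof is in Appendix A. In particular, PCA minimizes the readable dimension among all rotations of the data.

### 4.2 One classical learner for all circuits

**Theorem 1.** *Let $R\ge1$, $0<\varepsilon\le1/2$, and*
$$K=\exp\Big(C\,\big(m(\Sigma,cL)+1\big)\log n\,\log\frac{nR}{\varepsilon}\Big).$$
*There is a linear space $\mathcal G$ of dimension at most $K$, depending only on $\Sigma,cL,R,\varepsilon$, such that the following hold for every $\Sigma$-subgaussian input distribution.*

1. *Every $f\in\mathcal Q(c,L,R)$ is within $\varepsilon$ of $\mathcal G$ in $L_2$.*
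2. *After approximately solving the dual of (2), a classical learner uses at most $K$ examples and $K$ arithmetic operations to produce a predictor $\hat g$ with*
$$\mathbb E\,E_g(\hat g)\le\inf_{f\in\mathcal Q(c,L,R)}E_g(f)+\varepsilon .$$

*If $x\sim N(0,\Sigma)$, the same holds for circuits that apply gates $e^{-icx_jH}$, $\|H\|\le1$, in any order and at most $L$ times per feature.*

The learner makes no use of a quantum computer, and the labels are arbitrary.

The proof is in Appendix B. The dual of (2) splits $x$ into $O(m+1)$ collective coordinates and a remainder dominated by a diagonal covariance. We discretize the former and expand the state in powers of the latter. Dependence among the features prevents the usual cancellation between terms of the expansion. However, the first $d$ orders span a subspace of dimension at most $(n+1)^d$, however large the circuit is. On that subspace, Talagrand's comparison theorem lets us replace the data by Gaussian variables.

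### 4.3 Reproducing arbitrary quantum kernels at small bandwidth

An *$\ell$-bit feature map* assigns a pure state $\chi(b)$ to each $b\in\{\pm1\}^\ell$. A pure feature map $\psi$ is an *$\varepsilon$-copy* of $\chi$ along a map $b:\mathbb R^n\to\{\pm1\}^\ell$ if
$$\mathbb E\,\big\|\psi(x)-|0\rangle\otimes\chi(b(x))\big\|^2\le\varepsilon .$$
The two kernels then differ by at most $4\sqrt\varepsilon$ on average.

**Theorem 2.** *Let $m=m(\Sigma,c)$, $0<\varepsilon\le1/2$ and $\ell\ge\log n$. In each case below there is a map $b$ along which every $\ell$-bit feature map has an $\varepsilon$-copy with two layers and bandwidth $c$.*

- *(a) $m\ge C\ell\log(n/\varepsilon)$, and $x$ has a suitable $\Sigma$-subgaussian distribution with covariance $\Sigma$. Here $b(x)$ is uniform.*
- *(b) $m\ge C\ell^3\varepsilon^{-2}\log(n/\varepsilon)$ and $x\sim N(0,\Sigma)$. Again $b(x)$ is uniform.*
- *(c) $m$ is as in (b), and $x$ has any $\Sigma$-subgaussian distribution with covariance at least $\Sigma/\kappa$. Here there is a set $A$ of probability at least $1/(C\kappa^2)$ such that independent inputs satisfy $\Pr[x\in A,\ b(x)=b(x')]\le Ce^{-\ell/(C\kappa)}$.*

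*The same holds with four $R_x$ layers if $m$ is replaced by $m(\Sigma,\zeta c)$, where $\zeta=\varepsilon/(C(1+c^2\operatorname{Tr}\Sigma))$. The circuit then has $\operatorname{poly}(n)$ gates besides one controlled preparation of $\chi$.*

We prove this in Appendix C. To obtain a learning problem, take a function $h:\{\pm1\}^\ell\to\{\pm1\}$, let $\chi(b)$ be a qubit storing $h(b)$, and set $y=h(b(x))$.

**Corollary 1.** *This learning problem has the following properties.*

1. *KRR with the copied kernel, ridge $\lambda=1$ and $P$ examples has expected error at most $2/(P+1)+\operatorname{poly}(P)\sqrt\varepsilon$. The largest kernel eigenvalue is at least $1/2-4\sqrt\varepsilon$.*
2. *Any learner that is told neither $h$ nor the circuit needs, for some $h$, at least $e^{\Omega(\ell)}$ examples to reach an error below a positive constant. The constants depend only on $\kappa$.*
3. *In cases (a) and (b), suppose a Boolean circuit predicts $y$ from $x$ rounded to $\operatorname{poly}(n)$ bits. Then a circuit with $\operatorname{poly}(n)$ more gates computes $h$ on uniform inputs with at least the same accuracy.*

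Part 2 is unconditional and, like Theorem 1, places no limit on the size of the quantum circuit. In case (a) it shows that the exponent in Theorem 1 is optimal up to logarithmic factors for every $\Sigma$. In case (c) it gives the exponent $m^{1/3}$, up to logarithms, for each individual distribution.

Part 3 applies even to classical learners that know the circuit or use a quantum computer during training.

### 4.4 Principal components and power-law data

For Gaussian data in principal coordinates, the readable dimension is controlled by the purity used to tune the bandwidth.

**Corollary 2.** *Let $x\sim N(0,\Sigma)$ with $\Sigma$ diagonal, and let $p$ be the purity of the product kernel at bandwidth $c$. Then $m(\Sigma,c)\le3\log(1/p)$. Hence, if $p\ge n^{-O(1)}$, $L=O(1)$ and $R/\varepsilon\le n^{O(1)}$, every model in $\mathcal Q(c,L,R)$ is matched classically in time $\exp(O(\log^3n))$.*

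The original coordinates can behave very differently. We use the following hypothesis.

**Assumption DL.** For some $\nu>0$ and all large $\ell$, there is an $\ell$-bit prime modulo which discrete logarithms require classical circuits of size $2^{\ell^\nu}$.

**Corollary 3.** *Let $x\sim N(0,\Sigma)$ be stationary with unit variances, and let $\sigma_i^2$ be proportional to $i^{-\gamma}$ up to constant factors, where $\gamma>0$. Let $c=n^{-\alpha}$ with $\alpha\ge1/2$, and put $\alpha_*=\min\{1,(1+\gamma)/2\}$.*

1. *If $\alpha<\alpha_*$, there are a target and a polynomial-size circuit with four $R_x$ layers for which KRR with any fixed number $P$ of examples has error at most $2/(P+1)+o(1)$. Under Assumption DL, classical circuits need size $\exp(n^{\Omega(1)})$ to predict this target with accuracy $0.9$.*
2. *If $\alpha\ge\alpha_*$, or if the data are first rotated to principal coordinates, every model with $L=O(1)$ and $R/\varepsilon\le n^{O(1)}$ is matched classically in time $n^{O(\log n)}$.*

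The corollaries are proved in Appendix D.

**Table 1:** Readable dimension at $c=n^{-1/2}$ for Gaussian data with $\operatorname{Tr}\Sigma=n$. The last column assumes DL and constantly many layers.

| Encoded coordinates | $m$ | Exponents $\alpha\ge\frac12$ with stretched-exponential advantage |
|---|---|---|
| Principal components, any spectrum | $\le1$ | none |
| Stationary, $0<\gamma<1$ | $\Theta(n^{\gamma/(1+\gamma)})$ | $\alpha<(1+\gamma)/2$ |
| Stationary, $\gamma>1$ | $\Theta(n^{1/(1+\gamma)})$ | $\alpha<1$ |

## 5 Related Work

Huang et al. (2021) test for a possible advantage by comparing the Gram matrices of a given quantum kernel and a classical one. Slattery et al. (2023) and Flórez-Ablan et al. (2025) apply this test to tuned kernels. The readable dimension instead addresses all circuits of the form (1) at once, and computing it requires no kernel values.

The closest rigorous work is that of Lerch et al. (2024). They build Taylor surrogates from quantum measurements, on average for independent angles of size $O(n^{-1/2})$ and uniformly for angles of size $O(n^{-1})$. They suggest that partial independence should interpolate between the two. Equation (2) supplies such an interpolation together with lower bounds, although our classical cost at those endpoints is quasi-polynomial. We share their use of a truncated expansion.

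The hard target follows Liu et al. (2021). Reading a linear combination of weak fields coherently is standard in distributed sensing (Eldredge et al., 2018). Reading many combinations at once while discarding rare large phases comes from quantum gradient and mean estimation (Gilyén et al., 2019; Cornelissen et al., 2022). The random bits in Theorem 2(c) are close to the codes of Raginsky and Lazebnik (2009). The dual of (2) resembles programs in factor analysis (Saunderson et al., 2012) and differential privacy (Nikolov, 2015).

## 6 Discussion

For subgaussian data, a small bandwidth limits a quantum model by limiting how much of its input it can read. That amount depends on correlations between the encoded features, and PCA removes those correlations. The experiments of Shaydulin and Wild (2022), Canatar et al. (2023) and Flórez-Ablan et al. (2025) all begin with PCA. Within our assumptions, enlarging such experiments at bandwidth $n^{-1/2}$ cannot produce more than a quasi-polynomial advantage.

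Our results have several limitations. We do not exclude polynomial or quasi-polynomial advantages when $m$ is small. For Gaussian data, a gap remains between the exponents $m^{1/3}$ and $m$. Theorem 1 does not cover heavy-tailed data, nonlinear functions of estimated observables, or encodings with products of features, such as the IQP map. Finally, Theorem 2 assumes noiseless gates, and the coherent accumulation it uses is known to be fragile (Demkowicz-Dobrzański et al., 2012).

## References

- M. Blum and S. Micali. How to generate cryptographically strong sequences of pseudo-random bits. *SIAM J. Comput.*, 1984.
- A. Canatar, E. Peters, C. Pehlevan, S. M. Wild and R. Shaydulin. Bandwidth enables generalization in quantum kernel models. *TMLR*, 2023. arXiv:2206.06686.
- A. Cornelissen, Y. Hamoudi and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.
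- R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă. The elusive Heisenberg limit in quantum-enhanced metrology. *Nat. Commun.*, 2012.
- S. Dirksen. Tail bounds via generic chaining. *Electron. J. Probab.*, 2015.
- Z. Eldredge et al. Optimal and secure measurement protocols for quantum sensor networks. *Phys. Rev. A*, 2018.
- R. Flórez-Ablan, M. Roth and J. Schnabel. On the similarity of bandwidth-tuned quantum kernels and classical kernels. arXiv:2503.05602, 2025.
- J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.
- A. Gilyén, S. Arunachalam and N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*, 2019.
- V. Havlíček et al. Supervised learning with quantum-enhanced feature spaces. *Nature*, 2019.
- H.-Y. Huang et al. Power of data in quantum machine learning. *Nat. Commun.*, 2021.
- J. Kübler, S. Buchholz and B. Schölkopf. The inductive bias of quantum kernels. *NeurIPS*, 2021.
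- S. Lerch et al. Efficient quantum-enhanced classical simulation for patches of quantum landscapes. arXiv:2411.19896, 2024.
- Y. Liu, S. Arunachalam and K. Temme. A rigorous and robust quantum speed-up in supervised machine learning. *Nat. Phys.*, 2021.
- A. Nikolov. An improved private mechanism for small databases. *ICALP*, 2015.
- M. Raginsky and S. Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. *NeurIPS*, 2009.
- J. Saunderson, V. Chandrasekaran, P. Parrilo and A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 2012.
- R. Shaydulin and S. M. Wild. Importance of kernel bandwidth in quantum machine learning. *Phys. Rev. A*, 2022.
- P. Shor. Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer. *SIAM J. Comput.*, 1997.
- L. Slattery et al. Numerical evidence against advantage with quantum fidelity kernels on classical data. *Phys. Rev. A*, 2023.
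- M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.
- J. Tanner, C.-F. Kam and J. Wang. Non-variational supervised quantum kernel methods: a review. arXiv:2604.07896, 2026.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

## A Properties of the Readable Dimension

**Proof of Proposition 1.** The matrix $M=\min\{c^2,\Sigma^{-1}\}$, defined spectrally, is feasible and gives the left bound. If $\Sigma$ is diagonal, every feasible $M$ has $M_{jj}\le\min\{c^2,1/\Sigma_{jj}\}$, so equality holds.

For the right bound, let $e_i$ be the eigenvectors of $\Sigma$ and put $t_i=\sigma_i^2e_i^\top Me_i$. Then $0\le t_i\le1$ and $\sum_it_i/\sigma_i^2=\operatorname{Tr}M\le nc^2$.

Conversely, average an optimal $t$ over equal eigenvalues. The matrix $M=\sum_it_i\sigma_i^{-2}e_ie_i^\top$ is then a function of $\Sigma$. If $\Sigma$ is stationary, $M$ has constant diagonal $\operatorname{Tr}M/n\le c^2$, so it is feasible.

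Finally, if $M$ is feasible at bandwidth $ac$, then $M/a^2$ is feasible at bandwidth $c$. ∎

**The dual program.** Substitute $X=\Sigma^{1/2}M\Sigma^{1/2}$ in (2), attach multipliers $D_{jj}\ge0$ to the diagonal constraints, and maximize over $0\preceq X\preceq I$. A small multiple of $I$ is strictly feasible, so strong duality gives
$$m(\Sigma,c)=\min_{D\succeq0\text{ diagonal}}\Big\{c^2\operatorname{Tr}D+\operatorname{Tr}\big(I-\Sigma^{-1/2}D\Sigma^{-1/2}\big)_+\Big\}, \tag{4}$$
where $(\cdot)_+$ denotes the positive part.

## B Classical Approximation of Bandwidth-Tuned Models

Write $\beta=cL$. We use three published results.

**(F1)** If $v$ is $\Delta$-subgaussian, $g\sim N(0,\Delta)$, $S\subset\mathbb R^n$ is bounded and symmetric, and $p\ge1$, then
$$\Big\|\sup_{u\in S}u\cdot v\Big\|_{L_p}\le C\Big(\mathbb E\sup_{u\in S}u\cdot g+\sqrt p\,\sup_{u\in S}\sqrt{u^\top\Delta u}\Big).$$
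This is the comparison theorem of Talagrand (1987), in the moment form that follows from Dirksen (2015, Theorem 3.2).

**(F2)** For complex $d_1\times d_2$ matrices $B_j$ and independent standard Gaussians $g_j$,
$$\mathbb E\Big\|\sum_jg_jB_j\Big\|\le\Big(2\log(d_1+d_2)\sum_j\|B_j\|^2\Big)^{1/2}$$
(Tropp, 2015, Theorem 4.1.1).

**(F3)** For labels in $[-1,1]$ and any space $\mathcal G$ spanned by given features, there is a learner whose expected error from $P$ examples is at most $\inf_{g\in\mathcal G}E_g(g)+2\dim\mathcal G/P$. Its cost is polynomial in $P$ and the number of features (Forster and Warmuth, 2002).

### B.1 Data dominated by a diagonal covariance

**Lemma 1.** *Let $v$ be $\Delta$-subgaussian with $\Delta$ diagonal, and let $d\ge1$ be an integer with $d\ge C\beta^2\operatorname{Tr}\Delta\,\log n$. For every $f\in\mathcal Q(c,L,R)$ and every $x_0\in\mathbb R^n$, some polynomial $p$ of degree at most $2d$ satisfies*
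$$\|f(x_0+v)-p(v)\|_{L_2}\le3R\,2^{-d}.$$
*If $v$ is Gaussian, this also holds for the circuits with arbitrary gate order in Theorem 1.*

*Proof.* Purify all channels, and regard each layer as an evolution for unit time. Pass to the interaction picture of the circuit at input $x_0$. The state then solves
$$i\,\partial_t\psi=H(t,v)\psi,\qquad H(t,v)=c\sum_jv_jA_j(t),\qquad0\le t\le L,$$
with Hermitian contractions $A_j(t)$. Moreover, $f(x_0+v)=\langle\psi(L)|O'|\psi(L)\rangle$ for a fixed $O'$ with $\|O'\|\le R$.

Let $\psi_0$ be the initial state, and define
$$\psi_{a+1}(t,v)=-i\int_0^tH(s,v)\psi_a(s,v)\,ds .$$
Each $\psi_a(t,\cdot)$ is a homogeneous polynomial of degree $a$ with vector coefficients. Let $V(t)$ be the span of these coefficients for $a<d$. This space does not depend on $v$, and its dimension is at most $(n+1)^{d-1}$. Put
$$N(t,v)=\big\|H(t,v)|_{V(t)}\big\|,\qquad\bar N(v)=\int_0^LN(t,v)\,dt .$$
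By induction, $\|\psi_a(t,v)\|\le(\int_0^tN)^a/a!$ for $a<d$.

The remainder $e=\psi-\sum_{a<d}\psi_a$ solves $i\partial_te=He+H\psi_{d-1}$ with $e(0)=0$. Since $H$ generates a unitary evolution,
$$\|e(L,v)\|\le\int_0^L\|H\psi_{d-1}\|\,dt\le\frac{\bar N(v)^d}{d!}. \tag{5}$$

Fix $t$. The operators $A_j(t)|_{V(t)}$ have their ranges in a common space of dimension at most $n(n+1)^{d-1}$. They are therefore contractions of size $d_1\times d_2$ with $d_1+d_2\le(n+1)^d$. Also $N(t,v)=c\sup_{u\in S}u\cdot v$, where $S\subset[-1,1]^n$ consists of the vectors $(\operatorname{Re}\langle\varphi'|A_j(t)|\varphi\rangle)_j$ with unit $\varphi'$ and unit $\varphi\in V(t)$.

Applying (F1) with $p=4d$, then (F2), then Minkowski's inequality in $t$, we obtain
$$\|\bar N\|_{L_{4d}}\le C\beta\sqrt{d\operatorname{Tr}\Delta\,\log n}.$$
By (5) and Stirling's bound,
$$\big(\mathbb E\|e(L,v)\|^4\big)^{1/4}\le\Big(\frac{C\beta^2\operatorname{Tr}\Delta\,\log n}{d}\Big)^{d/2}\le2^{-d}.$$
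Let $p$ be the expectation of $O'$ in the vector $\sum_{a<d}\psi_a(L,v)$. Then $|f-p|\le R(2\|e\|+\|e\|^2)$, which proves the first claim.

For arbitrary gate order, differentiating in $x_j$ inserts a commutator with $cH$ at one of at most $L$ gates. Hence every partial derivative of $f$ of order $d$ is bounded by $R(2\beta)^d$.

Write $v=\Sigma_v^{1/2}g$, with $g$ standard Gaussian and $\Sigma_v\preceq\Delta$, and put $F(g)=f(x_0+v)$. Since $\Sigma_v^{\otimes d}\preceq\Delta^{\otimes d}$,
$$\|\nabla^dF\|^2\le R^2(4\beta^2\operatorname{Tr}\Delta)^d .$$
The Hermite components of $F$ of degree at least $d$ have total squared norm at most $\mathbb E\|\nabla^dF\|^2/d!\le R^24^{-d}$. The remaining components form a polynomial in $v$. ∎

### B.2 Proof of Theorem 1

Let $m=m(\Sigma,\beta)$. Take a diagonal matrix whose value in (4) is at most $m+1$, add $I/(n\beta^2)$, and call the result $D$. Both terms of (4) are then at most $m+2$.

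**Splitting the data.** Put $\Gamma=D^{-1/2}\Sigma D^{-1/2}$. Each eigenvalue of $\Gamma$ above $2$ contributes more than $1/2$ to the second term of (4). The projector $\Pi$ onto the corresponding eigenvectors therefore has rank $r\le2(m+2)$. Write
$$x=D^{1/2}\xi+v,\qquad\xi=\Pi D^{-1/2}x,\qquad v=D^{1/2}(I-\Pi)D^{-1/2}x .$$
Then $v$ is $2D$-subgaussian, and $\mathbb E\|\xi\|^2\le\operatorname{Tr}\Gamma\le n\beta^2\operatorname{Tr}\Sigma\le n^3$.

Every model satisfies $|f(x)-f(x')|\le2R\beta\|x-x'\|_1$. By Cauchy–Schwarz, replacing $\xi$ by $\xi'$ changes $f$ by at most $2R\sqrt{m+2}\,\|\xi-\xi'\|$.

**The feature space.** Let $\tau=\varepsilon/(24R)$, and identify the range of $\Pi$ with $\mathbb R^r$. The vector $\xi$ leaves the cube $[-n^{3/2}/\tau,\,n^{3/2}/\tau]^r$ with probability at most $\tau^2$. Divide the cube into $J$ grid cells of diameter at most $\tau/\sqrt{m+2}$. Since $m,r\le n$, we have $\log J\le C(m+1)\log(n/\tau)$.

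Let $d=\lceil C(m+1)\log(n/\tau)\rceil$, with $C$ so large that Lemma 1 applies to $\Delta=2D$ and $\sqrt J\,2^{-d}\le\tau$. Let $\mathcal G$ be spanned by the products of a cell indicator in $\xi$ and a monomial in $v$ of degree at most $2d$. There are at most $J(n+1)^{2d}$ such features.

**Approximation.** On the cell with center $\xi_0$, use the polynomial of Lemma 1 for $x_0=D^{1/2}\xi_0$. Outside the cube, use zero. This defines $g\in\mathcal G$. Bounding each cell's squared error by its unconditional value gives
$$\|f-g\|_{L_2}\le R\tau+2R\tau+3R\sqrt J\,2^{-d}\le\varepsilon/4 .$$
No independence between $\xi$ and $v$ is needed. This proves part 1.

**Learning.** The zero function is a model, so it suffices to compete with models satisfying $E_g(f)\le1$. For these, $E_g(g)\le E_g(f)+3\varepsilon/4$. Apply (F3) with $P=\lceil8\dim\mathcal G/\varepsilon\rceil$, and enlarge the constant in $K$. ∎

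## C Reading Bits at Small Bandwidth

### C.1 The circuit

Let $U\in\mathbb R^{\ell\times n}$ have rows $u_i$ and columns of Euclidean norm at most $\omega$. For offsets $\phi_i\in\mathbb R$, define
$$s_i(x)=\sin\big(\tfrac\pi2u_i\cdot x+\phi_i\big),\qquad b_i(x)=\operatorname{sgn}s_i(x),$$
with $\operatorname{sgn}0=1$. Let $T$ be odd, and draw $T$ independent signs of mean $s_i(x)$ for each $i$. Let $q(x)$ be the probability that, for some $i$, their majority differs from $b_i(x)$. Hoeffding's inequality gives
$$q(x)\le\sum_ie^{-Ts_i(x)^2/2}. \tag{6}$$

**Lemma 2.** *Let $0<\delta<1$ and $0<\zeta\le1$, and suppose that $2T\omega^2\log(2n/\delta)\le\zeta^2c^2$. Then every $\ell$-bit feature map has a two-layer copy along $b$ with error $12(\mathbb Eq+4\delta)$. It also has a copy with four $R_x$ layers and error $12(\mathbb Eq+4\delta+\zeta c^2\operatorname{Tr}\Sigma)$.*

*Proof.* Take $\ell T$ probe qubits, indexed by $(i,t)$, in the states $e^{-i\phi_iZ/2}|+\rangle$. Label their computational basis by $z\in\{\pm1\}^{\ell\times T}$, and put
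$$w(z)=\frac\pi4\sum_{i,t}z_{it}u_i\in\mathbb R^n .$$
Multiplying $|z\rangle$ by $e^{-iw(z)\cdot x}$ would produce a product state in which qubit $(i,t)$ has $\langle Y\rangle=s_i(x)$. Majorities in the $Y$ basis would then return $b(x)$, except with probability $q(x)$.

**Enforcing the bandwidth.** The initial state has equal weight on all $z$. By Hoeffding's inequality and a union bound, $\|w(z)\|_\infty>\zeta c$ for at most a fraction $\delta$ of them. Reset $w(z)$ to zero for these $z$. This moves the state by at most $2\sqrt\delta$. The new phases are produced by one layer (1), with $H_j=\sum_zc^{-1}w_j(z)|z\rangle\langle z|$.

**Computing and erasing.** Let $W(x)$ be the preparation of the probes followed by this layer. Let $F$ act on a new register, controlled by the probes in the $Y$ basis, and prepare $\chi$ of the majority string. Define
$$\psi(x)=W(x)^\dagger F\,W(x)\,|0\rangle|0\rangle .$$
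This uses two layers. The component of $W(x)|0\rangle$ with a wrong majority string has norm at most $\sqrt{q(x)}+2\sqrt\delta$. On the other component, $F$ prepares $\chi(b(x))$. Hence
$$\big\|\psi(x)-|0\rangle\otimes\chi(b(x))\big\|\le2\big(\sqrt{q(x)}+2\sqrt\delta\big), \tag{7}$$
which proves the first claim.

**Using $R_x$ layers.** Choose independent uniform thresholds $\theta_j\in[0,1]$ and put
$$\tilde w_j(z)=c\,\operatorname{sgn}(w_j(z))\,\mathbf 1\big[c\theta_j<|w_j(z)|\big].$$
For fixed $z$, these variables are independent, with means $w_j(z)$ and variances at most $\zeta c^2$. Therefore $\mathbb E_\theta((\tilde w-w)\cdot x)^2\le\zeta c^2\|x\|^2$. For some fixed thresholds, replacing $w$ by $\tilde w$ thus moves $W(x)|0\rangle$ by at most $\zeta c^2\operatorname{Tr}\Sigma$ in mean square. Adding this third term inside the bracket of (7) gives the stated error.

To implement $\tilde w$, write $\tilde w_j=-\frac c2(a_j+a_j')$ with signs $a_j(z),a_j'(z)$. Compute $a_j(z)$ into the $X$ basis of an auxiliary qubit for each $j$, apply an $R_x$ layer to these qubits, and uncompute. Repeat with $a'$. Reversing all signs gives the exact inverse, so four layers suffice. ∎

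The signs above are determined by linear threshold functions of $z$. Their real weights can be replaced by rational weights of polynomial length, by applying Cramer's rule to the inequalities that fix the outcomes. Apart from the preparation of $\chi$, the circuit therefore has $\operatorname{poly}(n,\ell T)$ gates.

### C.2 Proof of Theorem 2

We treat two layers and take $\zeta=1$. For $R_x$ layers, make the same choices at bandwidth $\zeta c$ and use the second claim of Lemma 2.

Let $M$ be optimal in (2), let $G$ be an $\ell\times n$ standard Gaussian matrix, and put
$$U_0=GM^{1/2}/\sqrt m .$$
The squared norm of column $j$ is $M_{jj}/m$ times a $\chi^2_\ell$ variable. Since $\ell\ge\log n$, all squared column norms are at most $Cc^2\ell/m$ with probability at least $0.9$. With $\delta=\varepsilon/C$, the hypothesis of Lemma 2 then holds whenever
$$m\ge C\ell T\log(n/\varepsilon). \tag{8}$$
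In particular, $\ell T\le m\le n$.

**Cases (a) and (b).** The matrix $X=M^{1/2}\Sigma M^{1/2}$ satisfies $0\preceq X\preceq I$ and $\operatorname{Tr}X=m$. Bernstein's inequality and a $1/4$-net of the unit sphere in $\mathbb R^\ell$ give, with probability at least $0.9$,
$$\|U_0\Sigma U_0^\top-I\|=\|GXG^\top/m-I\|\le C\big(\sqrt{\ell/m}+\ell/m\big)\le\tfrac12 .$$
Fix $G$ with both properties, and put $U=(U_0\Sigma U_0^\top)^{-1/2}U_0$ and $\phi=0$. Then $U\Sigma U^\top=I$, and the squared column norms have at most doubled.

The matrix $\Sigma^{1/2}U^\top U\Sigma^{1/2}$ is a projector, so we may define
$$x=\Sigma U^\top\xi+x_\perp,\qquad x_\perp\sim N(0,\ \Sigma-\Sigma U^\top U\Sigma), \tag{9}$$
with $\xi\in\mathbb R^\ell$ independent of $x_\perp$. Then $Ux=\xi$.

For (a), let $\xi$ be uniform on $\{\pm1\}^\ell$. The vector $x$ is $\Sigma$-subgaussian with covariance $\Sigma$. Since $s_i(x)=\xi_i$, we have $b(x)=\xi$ and $q=0$. Take $T=1$ in (8).

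For (b), let $\xi$ be standard Gaussian, so that $x\sim N(0,\Sigma)$. The bits are independent and unbiased by symmetry. The variable $\xi_i$ modulo $2$ has bounded density, so (6) gives $\mathbb Eq\le C\ell/\sqrt T$. Take $T$ of order $C\ell^2/\varepsilon^2$ in (8).

**Case (c).** Take $U=U_0$, independent uniform offsets $\phi_i\in[0,2\pi)$, and $T$ as in (b). Averaging (6) over the offsets again gives $\mathbb Eq\le C\ell/\sqrt T$. It remains to bound collisions.

Write $\|x\|_M^2=x^\top Mx$. Its mean is at least $m/\kappa$. Diagonalizing $M$ and using subgaussian fourth moments shows that its $L_2$ norm is at most $Cm$. By the Paley–Zygmund inequality, the set
$$A=\{x:\|x\|_M^2\ge m/(2\kappa)\}$$
has probability at least $1/(C\kappa^2)$.

Fix $x\in A$. If $\|x-x'\|_M\le\|x\|_M/2$, then $x^\top Mx'\ge\|x\|_M^2/2$. Since $M\Sigma M\preceq M$, the subgaussian tail bound shows that this has probability at most $e^{-\|x\|_M^2/8}\le e^{-m/(16\kappa)}$ over $x'$.

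For every other $x'$, we have $\|x-x'\|_M^2\ge m/(8\kappa)$. The phase differences $\eta_i=\frac\pi2u_i\cdot(x-x')$ are then independent centered Gaussians of variance at least $1/(4\kappa)$. Given $\eta_i$, the random offset separates the two bits with probability
$$\operatorname{dist}(\eta_i,2\pi\mathbb Z)/\pi\ge(1-\cos\eta_i)/4 .$$
The bits therefore differ independently, each with probability at least $(1-e^{-1/(8\kappa)})/4\ge1/(64\kappa)$.

Thus $\Pr[x\in A,\ b(x)=b(x')]$ has mean at most $2e^{-\ell/(64\kappa)}$ over $G$ and $\phi$. By Markov's inequality, some $G$ and $\phi$ satisfy the column bound while keeping both this probability and $\mathbb Eq$ within ten times their means. ∎

## D Consequences for Learning

**Proof of Corollary 1.** *Part 1.* The kernel being copied is $\mathbf 1[y=y']$, whose purity is at least $1/2$. If $N$ training points share the test label, KRR with this kernel predicts $yN/(N+1)$. Its expected error is at most $\mathbb E(N+1)^{-1}\le2/(P+1)$. At $\lambda=1$, the prediction is bounded and Lipschitz in the kernel entries, with constants polynomial in $P$. Copying changes each entry, and the purity, by at most $4\sqrt\varepsilon$ on average.

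*Part 2.* Choose $h$ uniformly at random. If the string $b(x)$ did not occur in training, the test label is an independent fair sign. The expected error is therefore at least
$$\Pr[A]-P\cdot\Pr[x\in A,\ b(x)=b(x')].$$
In cases (a) and (b), take $A=\mathbb R^n$; the collision probability is $2^{-\ell}$.

*Part 3.* In (9), changing the sign of $\xi_i$ flips $b_i$ and preserves $b_i\xi_i$. Thus $b$ is independent of $x_\perp$ and of the products $b_i\xi_i$. Fix these variables at values where the classical circuit achieves at least its average accuracy. Then $x$ is an affine function of $b$. Its rounding has polynomial-size circuits, by the argument following Lemma 2. ∎

**Proof of Corollary 2.** The purity is
$$p=\mathbb E\prod_j\cos^2\frac{c(x_j-x_j')}2=\prod_j\frac{1+e^{-c^2\sigma_j^2}}2 .$$
The function $t\mapsto-\log\frac{1+e^{-t}}2$ is increasing and concave, vanishes at $0$, and exceeds $1/3$ at $1$. It is therefore at least $\frac13\min\{1,t\}$. Apply Proposition 1 and Theorem 1. ∎

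**Proof of Corollary 3.** Put $Z=\sum_{i\le n}i^{-\gamma}$. Since $\operatorname{Tr}\Sigma=n$, we have $\sigma_i^2=\Theta(ni^{-\gamma}/Z)$ and $\sum_{i\le r}\sigma_i^{-2}=\Theta(Zr^{1+\gamma}/n)$. The right side of (3) is maximized by filling the largest eigenvalues first. Hence
$$m(\Sigma,c)+1=\Theta\Big(1+(n^2c^2/Z)^{1/(1+\gamma)}\Big).$$
This is $n^{\Omega(1)}$ for $\alpha<\alpha_*$ and $O(1)$ for $\alpha\ge\alpha_*$. It also gives the stationary rows of Table 1. In principal coordinates, $m\le c^2n\le1$. Part 2 now follows from Theorem 1.

For part 1, apply Theorem 2(b) with $R_x$ layers and $\varepsilon=1/\log n$. Since $c^2\operatorname{Tr}\Sigma\le1$, Proposition 1 gives $m(\Sigma,\zeta c)\ge\zeta^2m(\Sigma,c)=n^{\Omega(1)}$. We may therefore take $\ell=n^{\Omega(1)}$.

Let $p$ be the prime in Assumption DL, and read $b$ as an integer. For $1\le b<p$, let $h(b)$ indicate whether its discrete logarithm lies in the lower half of the range. Set $h(b)=1$ otherwise. Shor's algorithm (Shor, 1997), with amplification and uncomputation, prepares $\chi(b)$ to exponentially small error in polynomial size. Corollary 1(1) gives the KRR bound.

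At least half of all strings satisfy $1\le b<p$. Accuracy $0.9$ overall therefore implies accuracy at least $0.8$ on those strings. By Blum and Micali (1984), predicting this bit with any constant advantage computes discrete logarithms with polynomial overhead. Corollary 1(3) and Assumption DL give the lower bound $\exp(n^{\Omega(1)})$. ∎
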